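# A PRODUCT LAW FOR THE COMPLEXITY OF COMMON SOLUTIONS OF TWO MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*We study how many operator evaluations are needed to solve two variational inequalities at one point, with normalized residuals at most $\varepsilon_1$ and $\varepsilon_2$, when a common solution lies within distance $R$ of the starting point. In infinite dimensions, every deterministic or randomized method needs at least $R^2/(\varepsilon_1\varepsilon_2)-1$ evaluations in the worst case, even if both operators are inverse strongly monotone. For such operators, a new algorithm attains this bound up to a factor tending to one as $\max\{\varepsilon_1,\varepsilon_2\}/R\to0$. It is also asymptotically optimal for each operator separately. For tolerances at most $R$, the bound is attained up to an absolute constant for monotone Lipschitz operators, and the operator with the larger tolerance need only be pseudomonotone. For inverse strongly monotone operators satisfying a joint error bound, we also find the asymptotically exact deterministic complexity of convergence in norm.*

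**Keywords:** variational inequality, common solution, oracle complexity, lower bound, Halpern iteration.

**MSC2020:** 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\to H$, write $\mathrm{Sol}(C,F)$ for the set of $p\in C$ satisfying
$$\langle F(p),x-p\rangle\ge0,\quad\forall x\in C.$$
Yu, Chen and Zhu [17] considered the problem of finding $u\in C$ such that
$$\langle\phi(u),\varphi(x)-\varphi(u)\rangle\ge0\quad\forall x\in C,\qquad \varphi(u)\in\mathrm{Sol}(C,\psi).\tag{1}$$
Here $\varphi$ is a strongly monotone map of $C$ onto itself, $\psi$ is pseudomonotone and $L$-Lipschitz, and, for some $\lambda>0$,
$$\langle\phi(x)-\phi(y),\varphi(x)-\varphi(y)\rangle\ge\lambda\|\phi(x)-\phi(y)\|^2,\quad\forall x,y\in C.$$
Their result concerns the strong convergence of a self-adaptive projection algorithm with a viscosity term, and it gives no rate. We ask how fast any algorithm for (1) can be.

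Put $F_1=2\lambda\,\phi\circ\varphi^{-1}$ and $F_2=2\psi/L$. Evaluating $F_1$ requires inverting $\varphi$, as does each iteration in [17]. A point $u$ solves (1) exactly when $\varphi(u)$ belongs to
$$\Gamma:=\mathrm{Sol}(C,F_1)\cap\mathrm{Sol}(C,F_2).\tag{2}$$
Given $\varepsilon_1,\varepsilon_2>0$, we call $x\in C$ an *$\varepsilon$-solution* if
$$r_i(x):=\|x-\mathrm{proj}_C[x-F_i(x)]\|\le\varepsilon_i,\qquad i=1,2.$$
Let $R$ be a bound on the distance from the starting point to $\Gamma$.

For a single inequality the answer is known. Halpern's iteration [4] gives $r_1\le2R/(N+1)$ after $N$ evaluations ([9]; see also [3, 6]), and Park and Ryu [11] proved that no deterministic method does better. Anchored extragradient methods achieve the same order for monotone Lipschitz operators [1, 8, 16]. Complexity results for sums of operators, such as [7, 18], measure the accuracy of the sum, in which large individual residuals can cancel. Convergent methods for common solutions were studied in [2], and for Lipschitz operators the usual Fejér estimate gives residuals of order $N^{-1/2}$. We know of no earlier lower bound for monotone instances of (2) that exceeds the single-operator bound.

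We show that the costs of the two tolerances multiply. Set
$$\bar\varepsilon=\max\{\varepsilon_1,\varepsilon_2\},\qquad \Lambda_i=\frac{R^2}{\varepsilon_i(\varepsilon_1+\varepsilon_2)},\qquad\text{so that}\quad\Lambda_1+\Lambda_2=\frac{R^2}{\varepsilon_1\varepsilon_2}.\tag{3}$$
Our results are as follows. The lower bounds assume $\dim H=\infty$.

- In the worst case, every method needs at least $\Lambda_i-1$ evaluations of $F_i$, and at least $\Lambda_1+\Lambda_2-1$ evaluations in total (Theorem 3.1).
- If $\bar\varepsilon\le R$, then $O(\Lambda_i)$ evaluations of each $F_i$ suffice when $\psi$ is monotone. They also suffice for pseudomonotone $\psi$ when $\varepsilon_1\le\varepsilon_2$ (Theorem 3.2).
- If $\psi$ is $1/L$-inverse strongly monotone, one algorithm uses at most $(1+o(1))\Lambda_i$ evaluations of each $F_i$ as $\bar\varepsilon/R\to0$, uniformly in $\varepsilon_1/\varepsilon_2$ (Theorem 3.3).
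- In the same class, under the error bound $\mathrm{dist}(\cdot,\Gamma)\le\max_i\kappa_ir_i$, reaching distance $\epsilon\le R/2$ has deterministic complexity $(2+o(1))\kappa_1\kappa_2\ln(R/\epsilon)$ as $\min_i\kappa_i\to\infty$ (Theorem 3.4).

In particular, with equal tolerances the optimal residual rate for (1) has order $N^{-1/2}$, and assuming that $\psi$ is monotone does not improve it. The algorithm of [17] does not reach this rate (Remark 3.2).

Several ingredients are borrowed. The lower bounds hide a chain of coordinates as in [10, 11], with a threshold against randomization as in [15]. The upper bounds use the relative-error and half-space steps of Solodov and Svaiter [12, 13]. The correction variable in Algorithm 3.2 is related to the control variates used with local steps in [5].

## 2. Preliminaries

An operator $F:C\to H$ is called

- *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$;
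- *$\lambda$-inverse strongly monotone* if this inner product is at least $\lambda\|F(x)-F(y)\|^2$;
- *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

The operator $F$ is $\frac12$-inverse strongly monotone if and only if $I-F$ is nonexpansive. We write $N_C$ for the normal cone of $C$.

Let $\mathcal P$ be the class of problems (2) with $\Gamma\neq\emptyset$ in which $F_1$ is $\frac12$-inverse strongly monotone and $F_2$ is pseudomonotone and $2$-Lipschitz. Every solvable problem (1) gives a member of $\mathcal P$. Let $\mathcal M$ be the subclass with $F_2$ monotone, and $\mathcal I$ the subclass with $F_2$ also $\frac12$-inverse strongly monotone. Thus $\mathcal I\subset\mathcal M\subset\mathcal P$.

A *call* is one evaluation of $F_1$ or $F_2$ at a point of $C$. A *method* knows $C$, the starting point $x^0\in C$, the tolerances and $R$. It chooses each call, and its output, as an arbitrary function of the preceding answers. For a randomized method these functions also depend on a random seed and are assumed measurable. Projections and other computations are free.

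The first two lemmas are known. We include the proofs because we need forms that do not refer to a solution.

**Lemma 2.1** (cf. [3, 9, 11]). *Let $S$ be a nonexpansive self-map of a Hilbert space, and define the Halpern iterates by*
$$x_{k+1}=\frac{x_0+(k+1)Sx_k}{k+2}.$$
*Then $g_k=x_k-Sx_k$ satisfies $k\|g_k\|^2\le2\langle g_k,x_0-x_k\rangle$.*

*Proof.* Translate so that $x_0=0$. Then
$$x_{k+1}-x_k=-\frac{x_{k+1}}{k+1}-g_k=-\frac{x_k+(k+1)g_k}{k+2}.$$
Nonexpansiveness gives $\|g_{k+1}-g_k\|^2\le2\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle$. Use the first expression in the product with $g_{k+1}$ and the second in the product with $g_k$. After multiplication by $(k+1)(k+2)$, the inequality says that
$$k(k+1)\|g_k\|^2+2(k+1)\langle g_k,x_k\rangle$$
is nonincreasing in $k$. It vanishes at $k=0$. □

**Lemma 2.2** (cf. [1, 8]). *Let $F:C\to H$ be monotone and $1$-Lipschitz, and let $z_0\in C$ and $k\ge1$. With $2k$ evaluations of $F$ one can find $z_k\in C$ and $v_k\in F(z_k)+N_C(z_k)$ such that $k\|v_k\|\le2\|z_k-z_0\|$.*

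*Proof.* Translate so that $z_0=0$, put $v_0=0$, and define
$$a_k=\tfrac{k}{k+1}z_k,\qquad y_k=\mathrm{proj}_C[a_k-\tfrac k{k+1}v_k],\qquad z_{k+1}=\mathrm{proj}_C[a_k-F(y_k)],$$
$$v_{k+1}=a_k-F(y_k)-z_{k+1}+F(z_{k+1})\in F(z_{k+1})+N_C(z_{k+1}).$$
With $d=z_{k+1}-a_k$, we have
$$\|v_{k+1}+d\|\le\|z_{k+1}-y_k\|\le\|d+\tfrac k{k+1}v_k\|.$$
Multiplying by $k+1$ and squaring yields
$$(k+1)^2\|v_{k+1}\|^2+2\langle(k+1)v_{k+1}-kv_k,(k+1)z_{k+1}-kz_k\rangle\le k^2\|v_k\|^2.$$
The inner product equals
$$k(k+1)\langle v_{k+1}-v_k,z_{k+1}-z_k\rangle+(k+1)\langle v_{k+1},z_{k+1}\rangle-k\langle v_k,z_k\rangle,$$
whose first term is nonnegative. By induction, $k^2\|v_k\|^2+2k\langle v_k,z_k\rangle\le0$. □

For $x\in C$ and $t>0$, we call $(z,v)$ a *$t$-pair for $F$ at $x$* if
$$z\in C,\qquad v\in F(z)+N_C(z),\qquad\|tv+z-x\|\le\tfrac12\|z-x\|.$$

**Lemma 2.3** (cf. [12, 14]). *Let $F:C\to H$ be pseudomonotone and $2$-Lipschitz.*

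(i) *A $\frac14$-pair can be found with two evaluations of $F$. If $F$ is monotone and $t\ge\frac14$, a $t$-pair can be found with at most $56t$ evaluations.*

(ii) *Every $t$-pair satisfies $\|z-\mathrm{proj}_C[z-F(z)]\|\le\frac3{2t}\|z-x\|$ and*
$$\|x-tv-p\|^2\le\|x-p\|^2-\tfrac34\|z-x\|^2,\quad\forall p\in\mathrm{Sol}(C,F).$$

*Proof.* (i) For $t=\frac14$, take $z=\mathrm{proj}_C[x-tF(x)]$ and $v=(x-z)/t-F(x)+F(z)$. In the monotone case, apply Lemma 2.2 to $y\mapsto(tF(y)+y-x)/(2t+1)$, with $z_0=x$ and $k=\lceil8t+4\rceil\le28t$.

(ii) Since $z=\mathrm{proj}_C[z+v-F(z)]$, the residual is at most $\|v\|\le\frac3{2t}\|z-x\|$. Pseudomonotonicity gives $\langle v,z-p\rangle\ge0$. Hence
$$\|x-tv-p\|^2-\|x-p\|^2\le t^2\|v\|^2-2t\langle v,x-z\rangle=\|tv+z-x\|^2-\|z-x\|^2.\qquad\square$$

## 3. Main results

We begin with the lower bound. We then give two algorithms that match it, and finally treat convergence in norm.

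**Theorem 3.1.** *Let $\dim H=\infty$, $C=H$, $x^0=0$ and $\varrho>0$. Suppose that a possibly randomized method returns an $\varepsilon$-solution with probability at least $\varrho$ for every problem in $\mathcal I$ with $\mathrm{dist}(0,\Gamma)\le R$.*

(i) *If it makes at most $N$ calls in total, then $N+1\ge R^2/(\varepsilon_1\varepsilon_2)$.*

(ii) *If it makes at most $N_i$ calls to $F_i$, then $N_i+1\ge\Lambda_i$. This holds even when the other operator is a fixed linear map of rank one that is known to the method.*

*Proof.* In (ii) we may assume $i=1$. Put $n=N+1$ in case (i) and $n=N_1+1$ in case (ii). Fix $c>0$ with $nc^2<R^2$. Choose $\tau>0$ so small that the numbers $c_j=c+(n+1-j)\tau$ satisfy $\sum_{j=1}^nc_j^2\le R^2$. Let $\chi(t)=\max\{t-\tau,0\}$. In case (i), set
$$\alpha=\frac{\varepsilon_2-\varepsilon_1}{\varepsilon_1+\varepsilon_2},\qquad\beta=\frac{2\sqrt{\varepsilon_1\varepsilon_2}}{\varepsilon_1+\varepsilon_2}.$$
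In case (ii), let $(\alpha,\beta)$ be the unit vector in the direction of $(\varepsilon_2/2,c)$. In both cases $\alpha^2+\beta^2=1$.

For orthonormal vectors $e_0,\dots,e_n$, write $\xi_j=\langle x,e_j\rangle$ and define
$$T_\pm x=\pm\big[\alpha\xi_0+\beta(\chi(\xi_n)-c)\big]e_0+c_1e_1+\sum_{j=1}^{n-1}\chi(\xi_j)e_{j+1}.\tag{4}$$
Both maps are nonexpansive, by the Cauchy–Schwarz inequality and because $\chi$ is $1$-Lipschitz. Both fix $p=\sum_{j=1}^nc_je_j$, and $\|p\|\le R$. Take $F_1=I-T_+$. Take $F_2=I-T_-$ in case (i), and $F_2(x)=2\xi_0e_0$ in case (ii). The problem belongs to $\mathcal I$, and $p\in\Gamma$.

Fix $e_0$. We choose the other vectors so that the method is unlikely to reach $e_n$. In case (ii), only calls to $F_1$ are counted. By adding unused calls, assume that there are exactly $n-1$ counted calls. Consider a modified run in which the $k$th counted call is answered with $\chi(\xi_j)$ replaced by $0$ in (4) for all $j\ge k$. This answer involves only $e_0,\dots,e_k$. Denote the query points by $x_1,\dots,x_{n-1}$ and the output by $x_n$. Then $x_k$ depends only on the seed and on $e_0,\dots,e_{k-1}$.

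An orthonormal sequence converges weakly to zero, so its inner products with a fixed random vector tend to zero in probability. We can therefore choose successively unit vectors $e_k\perp e_0,\dots,e_{k-1}$, not depending on the seed, such that
$$\mathbb P\Big(\max_{j\le k}|\langle x_j,e_k\rangle|>\tau\Big)<\frac\varrho n,\qquad k=1,\dots,n.$$
With probability greater than $1-\varrho$, none of these events occurs. In that case all modified answers are true answers, the two runs coincide, and the output satisfies $\chi(\xi_n)=0$. Since the method succeeds with probability at least $\varrho$, some $\varepsilon$-solution $x$ satisfies $\chi(\xi_n)=0$.

Because $C=H$, we have $r_i(x)=\|F_i(x)\|$. The $e_0$-component of $F_1(x)$ gives
$$|(1-\alpha)\xi_0+\beta c|\le\varepsilon_1.\tag{5}$$
In case (i), we also have $|(1+\alpha)\xi_0-\beta c|\le\varepsilon_2$. Eliminating $\xi_0$, we obtain
$$2\beta c\le(1+\alpha)\varepsilon_1+(1-\alpha)\varepsilon_2=\frac{4\varepsilon_1\varepsilon_2}{\varepsilon_1+\varepsilon_2},$$
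that is, $c^2\le\varepsilon_1\varepsilon_2$. In case (ii), $|\xi_0|\le\varepsilon_2/2$, so (5) gives
$$\sqrt{c^2+\varepsilon_2^2/4}=\beta c+\alpha\varepsilon_2/2\le\varepsilon_1+\varepsilon_2/2,$$
that is, $c^2\le\varepsilon_1(\varepsilon_1+\varepsilon_2)$. Letting $c^2\uparrow R^2/n$ proves both assertions. □

**Remark 3.1.** These operators are monotone, Lipschitz and sequentially weakly continuous on all of $H$. They therefore satisfy all the assumptions on $\phi$ and $\psi$ in [17], with $\varphi=I$. Part (i) also shows that a method which guarantees $r_1\le AR/(N+1)$ after $N$ calls cannot guarantee a bound on $r_2$ smaller than $R/A$.

The next algorithm attains the order of both bounds.

**Algorithm 3.1.** *Put $t_i=\bar\varepsilon/(4\varepsilon_i)$ and $k=0$.*

*Step 1. For $i=1,2$, compute a $t_i$-pair $(z_i,v_i)$ for $F_i$ at $x^k$ by Lemma 2.3.*

*Step 2. If $\|z_i-x^k\|\le\bar\varepsilon/14$ for both $i$, stop and return $z_i$ for an index $i$ of smallest tolerance.*

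*Step 3. Otherwise choose $i$ violating this inequality, put $x^{k+1}=\mathrm{proj}_C[x^k-t_iv_i]$, increase $k$ by one and repeat.*

**Theorem 3.2.** *Let $\mathrm{dist}(x^0,\Gamma)\le R$ and $\bar\varepsilon\le R$. Suppose that the problem belongs to $\mathcal M$, or that it belongs to $\mathcal P$ and $\varepsilon_1\le\varepsilon_2$. Then Algorithm 3.1 returns an $\varepsilon$-solution after at most $10^4\Lambda_i$ calls to $F_i$, for $i=1,2$. The same holds if $F_1$ is only monotone and $2$-Lipschitz.*

*Proof.* If $\varepsilon_1\le\varepsilon_2$, then $t_2=\frac14$. Thus Step 1 is possible under either hypothesis, and it costs at most $14\bar\varepsilon/\varepsilon_i$ calls to $F_i$.

At termination, Lemma 2.3(ii) gives $r_i(z_i)\le6\varepsilon_i/14$ for both $i$. Let $i$ be the returned index and $j$ the other index, so that $\varepsilon_j=\bar\varepsilon$. Since $r_j$ is $4$-Lipschitz,
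$$r_j(z_i)\le\tfrac6{14}\bar\varepsilon+4\|z_1-z_2\|\le\bar\varepsilon.$$

Each execution of Step 3 reduces $\mathrm{dist}(x^k,\Gamma)^2$ by at least $\frac34(\bar\varepsilon/14)^2$. Hence Step 1 is executed at most $263R^2/\bar\varepsilon^2$ times. The number of calls to $F_i$ is at most $3682R^2/(\varepsilon_i\bar\varepsilon)\le10^4\Lambda_i$. Only monotonicity and the Lipschitz bound of $F_1$ were used. □

We now show that the constants in Theorem 3.1 are exact in $\mathcal I$. This class is symmetric in the two operators, so assume $\varepsilon_1\le\varepsilon_2$. Define on $H$
$$T_i=\mathrm{proj}_C\circ(I-F_i)\circ\mathrm{proj}_C,\qquad G_i=I-T_i.$$
The map $T_i$ is nonexpansive, its fixed point set is $\mathrm{Sol}(C,F_i)$, and
$$r_i(\mathrm{proj}_C[x])\le\|G_ix\|,\quad\forall x\in H.\tag{6}$$
We will apply the two maps in alternating blocks. A vector $w$ is added during one block and subtracted during the other. This allows both blocks to remain near one point even when their individual residuals are not small.

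Fix an integer $\ell\ge4$ and put
$$\theta=1/\ell,\qquad n_2=\ell,\qquad n_1=\lceil\ell\varepsilon_2/\varepsilon_1\rceil,\qquad K=(140\ell^4)^2.$$
For $n=n_i$, consider the probability weights
$$\pi_0=\theta,\qquad\pi_j=\theta/n\quad(1\le j<n),\qquad\pi_n=1-2\theta+\theta/n.$$
Put $\Pi_j=\pi_j+\dots+\pi_n$ and $m_i=\Pi_1+\dots+\Pi_n$. Then
$$n_i/2\le(1-2\theta)n_i\le m_i\le n_i.\tag{7}$$
Given $x,w\in H$, let $x_0=x$ and $x_j=T_ix_{j-1}+w/m_i$. Define the block map
$$\mathcal B_i(x,w)=\Big(\sum_{j=0}^{n_i}\pi_jx_j,\ \frac1{m_i}\sum_{j=1}^{n_i}\Pi_jx_j\Big).$$
Equip $H\times H$ with the Hilbert norm $\|(x,w)\|_*^2=\|x\|^2+6\ell\|w\|^2$. Define $\Phi(x,w)=(x^+,w^+)$ by
$$(y,\bar y)=\mathcal B_1(x,w),\qquad(x^+,\bar x)=\mathcal B_2(y,-w),\qquad w^+=w-\frac{\bar y-\bar x}{6\ell}.\tag{8}$$
One evaluation of $\Phi$ costs $n_i$ calls to $F_i$. Moreover, $\Phi(p,0)=(p,0)$ for every $p\in\Gamma$.

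**Algorithm 3.2.** *Put $a=x^0$. The following three steps form one phase.*

*Step 1. Perform $K-1$ Halpern steps for $\Phi$ from $(a,0)$, obtaining $(x,w)$. Compute $(x^+,w^+)=\Phi(x,w)$ and $\zeta=\|(x-x^+,w-w^+)\|_*$.*

*Step 2. Perform $n_1$ Halpern steps for the map $T_1+w/m_1$ from $x$, obtaining $\hat z$. If $\mathrm{proj}_C[\hat z]$ is an $\varepsilon$-solution, stop and return it.*

*Step 3. Otherwise put*
$$\omega=\frac1{m_1}+\frac1{m_2},\qquad h=\frac{K\zeta^2+\omega\|w\|^2}2,\qquad a^+=a-\frac h{\zeta^2}(x-x^+),$$
*and start a new phase from $a^+$.*

The proof of Lemma 3.3 shows that $\zeta>0$ whenever Step 3 is reached.

**Lemma 3.1.** *Let $\Delta$ denote the difference between the values of a quantity for two inputs. If $(y,\bar y)=\mathcal B_i(x,w)$, then*
$$\begin{aligned}\|\Delta y\|^2\le{}&\|\Delta x\|^2+2\langle\Delta w,\Delta\bar y\rangle-\frac{\|\Delta w\|^2}{m_i}\\&-\frac1{3\ell}\max\{\|\Delta\bar y-\Delta x\|^2,\|\Delta\bar y-\Delta y\|^2\}.\end{aligned}\tag{9}$$
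*Consequently, $\Phi$ satisfies*
$$\|\Delta\Phi(x,w)\|_*^2\le\|(\Delta x,\Delta w)\|_*^2-\omega\|\Delta w\|^2.\tag{10}$$

*Proof.* Nonexpansiveness gives $\|\Delta x_j-\Delta w/m_i\|\le\|\Delta x_{j-1}\|$. Square, multiply by $\Pi_j$ and sum over $j$ to obtain
$$\sum_j\pi_j\|\Delta x_j\|^2\le\|\Delta x\|^2+2\langle\Delta w,\Delta\bar y\rangle-\|\Delta w\|^2/m_i.$$
The left side equals $\|\Delta y\|^2+\sum_j\pi_j\|\Delta x_j-\Delta y\|^2$. By (7), $\pi_j\ge\theta\Pi_j/(2m_i)$ for $j\ge1$. Convexity therefore bounds the last sum below by
$$\theta\|\Delta x-\Delta y\|^2+\tfrac\theta2\|\Delta\bar y-\Delta y\|^2.$$
Since $(s+t)^2\le3(s^2+t^2/2)$, inequality (9) follows.

Adding (9) for the two blocks in (8) gives
$$\begin{aligned}\|\Delta x^+\|^2\le{}&\|\Delta x\|^2+2\langle\Delta w,\Delta\bar y-\Delta\bar x\rangle-\omega\|\Delta w\|^2\\&-\frac{\|\Delta\bar y-\Delta y\|^2+\|\Delta\bar x-\Delta y\|^2}{3\ell}.\end{aligned}$$
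On the other hand,
$$6\ell\|\Delta w^+\|^2=6\ell\|\Delta w\|^2-2\langle\Delta w,\Delta\bar y-\Delta\bar x\rangle+\frac{\|\Delta\bar y-\Delta\bar x\|^2}{6\ell}.$$
The last fraction is at most the preceding one, so the sum of these relations yields (10). □

The constant in the next lemma does not depend on $n_1$. This is what makes our result uniform in the ratio of the tolerances.

**Lemma 3.2.** *In every phase, $m_i\|G_i\hat z\|\le\|w\|+70\ell^3\zeta$ for $i=1,2$.*

*Proof.* The operator $m_1G_1+m_2G_2$ is monotone and continuous on $H$. By Minty's theorem there is $z\in H$ such that the vectors $w_i=m_iG_iz$ satisfy
$$w_1+w_2=\frac{x-z}{3\ell}.$$
This point is used only in the analysis. Note that $\mathcal B_i(z,w_i)=(z,z)$. Put $b=w+w_2$ and $s=\|x-z\|$.

Apply (9) to the inputs $(x,w)$ and $(z,w_1)$ of the first block, and to the inputs $(y,-w)$ and $(z,w_2)$ of the second. Adding, we get
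$$\begin{aligned}\|x^+-z\|^2-s^2&\le2\langle b,\bar y-\bar x\rangle-\frac{\|b\|^2}{m_2}-\frac{2\langle x-z,\bar y-z\rangle+\|\bar y-x\|^2}{3\ell}\\&\le2\langle b,\bar y-\bar x\rangle-\frac{\|b\|^2}\ell-\frac{s^2}{3\ell}.\end{aligned}$$
Here we used $m_2\le\ell$ and the identity
$$2\langle x-z,\bar y-z\rangle+\|\bar y-x\|^2=s^2+\|\bar y-z\|^2.$$
The left side of the inequality is at least $-2\zeta s$, and $\|\bar y-\bar x\|\le\sqrt{6\ell}\,\zeta$ by (8). Thus
$$\frac{(s+\|b\|)^2}{4\ell}\le\frac{s^2}{3\ell}+\frac{\|b\|^2}\ell\le2\sqrt{6\ell}\,\zeta\,(s+\|b\|).$$
With $E=10\ell^2\zeta$, and because $\ell\ge4$, it follows that
$$s+\|b\|\le E,\qquad\|w-w_1\|\le\|b\|+\frac s{3\ell}\le E.$$

The nonexpansive map $S=T_1+w/m_1$ satisfies $\|Sz-z\|\le E/m_1$. Induction over the Halpern steps in Step 2 gives
$$\|\hat z-z\|\le s+n_1E/m_1\le3E,$$
and so $\|\hat z-x\|\le4E$. By Lemma 2.1, $\|G_1\hat z-w/m_1\|\le8E/n_1$. Hence $m_1\|G_1\hat z\|\le\|w\|+8E$. Since $G_2$ is $2$-Lipschitz,
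$$m_2\|G_2\hat z\|\le\|w_2\|+6\ell E\le\|w\|+(1+6\ell)E.$$
Both error terms are at most $7\ell E=70\ell^3\zeta$. □

**Lemma 3.3.** *Put $W=\ell\varepsilon_2$ and*
$$D=\frac{(1-3\theta)^2}{1+\theta}KW(\varepsilon_1+\varepsilon_2),\qquad\gamma_\ell=\frac{(K+2)(1+\theta)^2}{K(1-3\theta)^2}.$$
*A phase makes at most $\gamma_\ell D/(\varepsilon_i(\varepsilon_1+\varepsilon_2))$ calls to $F_i$. Unless it returns an $\varepsilon$-solution,*
$$\|a^+-p\|^2\le\|a-p\|^2-D,\quad\forall p\in\Gamma.\tag{11}$$

*Proof.* We have $W\le n_i\varepsilon_i\le(1+\theta)W$. Including the stopping test, a phase makes at most $(K+2)n_i$ calls to $F_i$. This proves the first assertion.

Let $p\in\Gamma$, and write $X=(x,w)$, $P=(p,0)$ and $g=X-\Phi X$. Inequality (10) and Lemma 2.1 give, respectively,
$$\zeta^2+\omega\|w\|^2\le2\langle g,X-P\rangle_*,\qquad(K-1)\zeta^2\le2\langle g,(a,0)-X\rangle_*.$$
Their sum yields
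$$\langle x-x^+,a-p\rangle\ge h.\tag{12}$$

By (7), $m_i\varepsilon_i\ge(1-2\theta)W$. Thus Lemma 3.2 and (6) show that the algorithm stops if
$$\|w\|\le(1-3\theta)W\quad\text{and}\quad\zeta\le\frac W{70\ell^4}.\tag{13}$$
If $\zeta=0$, then (12) forces $w=0$, and the algorithm stops.

Suppose that it does not stop. From (12) and $\|x-x^+\|\le\zeta$ we obtain
$$\|a-p\|^2-\|a^+-p\|^2\ge\frac{h^2}{\zeta^2}\ge\max\Big\{K\omega\|w\|^2,\frac{K^2\zeta^2}4\Big\}.$$
If the first condition in (13) fails, then $K\omega\|w\|^2\ge D$, because
$$\omega\ge\frac1{n_1}+\frac1{n_2}\ge\frac{\varepsilon_1+\varepsilon_2}{(1+\theta)W}.$$
If the second fails, then $K^2\zeta^2/4\ge KW^2\ge D$. □

**Theorem 3.3.** *For every $\delta>0$ there are $\ell\ge4$ and $\sigma>0$ with the following property. For every problem in $\mathcal I$ with $\mathrm{dist}(x^0,\Gamma)\le R$, and all tolerances with $\bar\varepsilon\le\sigma R$, Algorithm 3.2 returns an $\varepsilon$-solution after at most $(1+\delta)\Lambda_1$ calls to $F_1$ and at most $(1+\delta)\Lambda_2$ calls to $F_2$.*

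*Proof.* By (11), there are at most $R^2/D+1$ phases. Since $D\le2K\ell\bar\varepsilon^2$, Lemma 3.3 bounds the number of calls to $F_i$ by
$$\gamma_\ell(1+2K\ell\sigma^2)\Lambda_i.$$
As $\gamma_\ell\to1$ when $\ell\to\infty$, it suffices to choose first $\ell$ large and then $\sigma$ small. □

We turn to convergence in norm under the joint error bound
$$\mathrm{dist}(x,\Gamma)\le\max\{\kappa_1r_1(x),\kappa_2r_2(x)\},\quad\forall x\in C.\tag{14}$$
For one inverse strongly monotone operator with error bound constant $\kappa_1\ge1$, Halpern's iteration halves the distance to the solution set in $O(\kappa_1)$ calls. For two operators the constants multiply.

**Theorem 3.4.** *Let $\dim H=\infty$ and $0<\epsilon\le R/2$. Let $N^*$ be the least total number of calls with which a deterministic method, given $\kappa_1$ and $\kappa_2$, finds a point within distance $\epsilon$ of $\Gamma$ for every problem in $\mathcal I$ satisfying (14) and $\mathrm{dist}(x^0,\Gamma)\le R$. Then*
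$$N^*=(2+o(1))\,\kappa_1\kappa_2\ln\frac R\epsilon\qquad\text{as }\kappa:=\min\{\kappa_1,\kappa_2\}\to\infty,$$
*uniformly in $\kappa_1/\kappa_2$ and $R/\epsilon$.*

*Proof.* We first prove the upper bound. Suppose that $\mathrm{dist}(a,\Gamma)\le\rho$, and run one phase from $a$ with $\varepsilon_i=(1-\theta)\rho/\kappa_i$. The number $d=D/\rho^2$ does not depend on $\rho$, and $d\le2K\ell/\kappa^2\le\theta$ for large $\kappa$.

If the phase returns an $\varepsilon$-solution, that point is within distance $(1-\theta)\rho$ of $\Gamma$ by (14). Otherwise (11) applies. In both cases we obtain a point whose squared distance to $\Gamma$ is at most $(1-d)\rho^2$. By Lemma 3.3, the cost is at most $\gamma_\ell(1-\theta)^{-2}d\kappa_1\kappa_2$ calls. Starting from $\rho=R$ and repeating $\lceil2d^{-1}\ln(R/\epsilon)\rceil$ times gives
$$N^*\le\gamma_\ell(1-\theta)^{-2}\kappa_1\kappa_2\big(2\ln(R/\epsilon)+\theta\big).$$
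Since $\ell$ is arbitrary, the upper bound follows.

For the lower bound, take $C=H$, $x^0=0$ and $\kappa\ge2$. Put
$$1-q=\frac1{\kappa_1\kappa_2(1-\kappa^{-2})},\qquad\alpha=\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2},\qquad\beta=\frac{2\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}.$$
Let $Y$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, let $J$ be the shift $Je_j=e_{j+1}$, and put
$$p=R\sqrt{1-q}\sum_{j\ge1}q^{(j-1)/2}e_j.$$
On $Y\oplus Y$, define
$$T_\pm(y,y')=\Big(p+\sqrt q\,J(y-p),\ \pm\big[\alpha y'+\beta\sqrt{1-q}\,(y-p)\big]\Big).$$
Since $\alpha^2+\beta^2=1$, these maps are nonexpansive. They fix $(p,0)$, which has norm $R$. For a linear isometry $Q:Y\oplus Y\to H$, take
$$F_1=I-QT_+Q^*,\qquad F_2=I-QT_-Q^*.$$

We check (14). Write $x=Q(y,y')+x^\perp$ with $Q^*x^\perp=0$, and let $\rho=\max_i\kappa_ir_i(x)$. Eliminating $y'$ from the second components of $Q^*F_1(x)$ and $Q^*F_2(x)$ gives
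$$2\beta\sqrt{1-q}\,\|y-p\|\le(1+\alpha)r_1(x)+(1-\alpha)r_2(x)\le\frac{4\rho}{\kappa_1+\kappa_2}.$$
Thus $\|y-p\|^2\le(1-\kappa^{-2})\rho^2$. The vector $\frac12(F_1(x)+F_2(x))$ has $Q(0,y')$ and $x^\perp$ among its orthogonal components, so $\|y'\|^2+\|x^\perp\|^2\le\rho^2/\kappa^2$. Therefore $\|x-Q(p,0)\|\le\rho$. This proves (14) and shows that $\Gamma=\{Q(p,0)\}$.

Let $V_0=\{0\}$ and, for $k\ge1$,
$$V_k=\mathrm{span}\{e_1,\dots,e_k\}\oplus\mathrm{span}\{p,e_1,\dots,e_k\}.$$
Since $p-\sqrt q\,Jp$ is a multiple of $e_1$, we have $T_\pm V_{k-1}\subset V_k$.

Given a deterministic method making $N$ calls, construct $Q$ as the calls are made. At the $k$th query $x_k$, extend $Q$ isometrically from $V_{k-1}$ to $V_k$, sending $V_k\ominus V_{k-1}$ into $\{x_1,\dots,x_k\}^\perp$. After the output $z$ is produced, extend $Q$ to $V_N^\perp$ with image orthogonal to all queries and to $z$. This is possible because $\dim H=\infty$.

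The construction ensures that $Q^*x_k\in V_{k-1}$. Hence the $k$th answer is determined by $Q|_{V_k}$ and is unaffected by later choices. It also ensures that $Q^*z\in V_N$, so
$$\mathrm{dist}(z,\Gamma)^2\ge R^2(1-q)\sum_{j>N}q^{j-1}=q^NR^2.$$
Using $\ln(1/q)\le(1-q)/q$, we conclude that
$$N^*\ge\frac{2q}{1-q}\ln\frac R\epsilon\ge2(1-2\kappa^{-2})\,\kappa_1\kappa_2\ln\frac R\epsilon.\qquad\square$$

Taking $C=H$ and $F_i=I-T_i$ in Theorems 3.1 and 3.3 gives a counterpart for two maps of the theorem of Park and Ryu.

**Corollary 3.1.** *Let $\dim H=\infty$. Consider all pairs of nonexpansive maps $T_1,T_2:H\to H$ with a common fixed point within distance $R$ of a given point. The optimal worst-case number of evaluations needed to find $x$ with $\|x-T_ix\|\le\varepsilon_i$ for $i=1,2$ is*
$$(1+o(1))\frac{R^2}{\varepsilon_1\varepsilon_2}\qquad\text{as }\bar\varepsilon/R\to0.$$
*Randomization with a fixed positive success probability does not change this asymptotic value.*

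For problem (1) itself, Theorems 3.1 and 3.2 give the following.

**Corollary 3.2.** *Let $\dim H=\infty$ and $\varepsilon_1\le\varepsilon_2\le R/2$. Over the solvable problems (1), written in the form (2) with $\mathrm{dist}(x^0,\Gamma)\le R$, the optimal worst-case number of calls has order $R^2/(\varepsilon_1\varepsilon_2)$. The order is the same whether $\psi$ is assumed pseudomonotone, monotone or $1/L$-inverse strongly monotone.*

**Remark 3.2.** The algorithm of [17] can be slower than this for all admissible step parameters. Take $\varphi=I$, $\phi=0$, the contraction $f\equiv0$ and $x^0=0$. Let $C=\mathbb R\times\{0\}\subset\mathbb R^2$ and
$$\psi(s,t)=(b(s-1),1),\qquad b=3\varepsilon_2\le1,$$
with $L=2$ and $R=1$. That algorithm computes
$$z^k=(1-\lambda_k)x^k,\qquad u^k=\mathrm{proj}_C[z^k-\tau_k\psi(z^k)],\qquad\hat u^k=u^k-z^k-\tau_k\psi(u^k),$$
where $\lambda_k\in[0,1]$ and $\tau_k\in(0,1)$. It then chooses $x^{k+1}$ on the segment from $x^k$ to
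$$\mathrm{proj}_C\Big[z^k+\gamma\|u^k-z^k\|^2\frac{\hat u^k}{\|\hat u^k\|^2}\Big],\qquad0<\gamma<2.$$
As long as the first coordinate of $x^k$ lies in $[0,1]$, we have $\|u^k-z^k\|\le\tau_kb$ and $\|\hat u^k\|\ge\tau_k$, and the first coordinate of $\hat u^k$ lies in $[0,2b]$. Thus the first coordinate of $x^k$ stays nonnegative and grows by at most $4b^3$ per iteration. It must reach $2/3$ before $r_2(x^k)\le\varepsilon_2$. This takes at least $\varepsilon_2^{-3}/162$ iterations, whereas Algorithm 3.1 with $\varepsilon_1=\varepsilon_2$ needs $O(\varepsilon_2^{-2})$ calls.

## 4. Conclusion

In infinite dimensions, finding an approximate common solution of two monotone Lipschitz variational inequalities has complexity of order $R^2/(\varepsilon_1\varepsilon_2)$ for small tolerances. For inverse strongly monotone operators we determined the leading constant, both in total and for each operator, together with its deterministic counterpart under a joint error bound. The parameters of Algorithm 3.2 were chosen to prove these asymptotic statements and are too large for practical use. When $\psi$ is only pseudomonotone and $\varepsilon_2<\varepsilon_1$, Theorem 3.1 still applies, but the upper bound obtained here is only $O(R^2/\varepsilon_2^2)$.

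## REFERENCES

[1] Y. Cai, A. Oikonomou and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. ICML, 2024.

[2] Y. Censor, A. Gibali, S. Reich and S. Sabach, *Common solutions to variational inequalities*, Set-Valued Var. Anal., **20**(2012), 229–247.

[3] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT, 2020.

[4] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957–961.

[5] S.P. Karimireddy, S. Kale, M. Mohri, S.J. Reddi, S.U. Stich and A.T. Suresh, *SCAFFOLD: Stochastic controlled averaging for federated learning*, Proc. ICML, 2020.

[6] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., **190**(2021), 57–87.

[7] G. Lan and Y. Ouyang, *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, preprint, 2021.

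[8] S. Lee and D. Kim, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, Proc. NeurIPS, 2021.

[9] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405–418.

[10] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, **8**(1992), 153–175.

[11] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML, 2022.

[12] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7**(1999), 323–345.

[13] M.V. Solodov and B.F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6**(1999), 59–70.

[14] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431–446.

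[15] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NeurIPS, 2016.

[16] T. Yoon and E.K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. ICML, 2021.

[17] Y. Yu, K. Chen and Z. Zhu, *Convergence results of self-adaptive projection algorithms for variational inequalities in Hilbert spaces*.

[18] Q. Zhou, *Optimal oracle complexity for finite-sum monotone inclusions*, arXiv:2610.05038, 2026.
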